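# The single-order feature ODE on a finite training set: a sharp threshold between memorizing and learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature ODE of Turnbull, Ottlik and Simon is a gradient flow on a population loss. We ask what the same model does on $n=d^\nu$ training samples. We keep a single polynomial order $k\ge3$, isotropic data, and noiseless targets $h_m(z_1)\cdots h_m(z_r)$ with $rm=k$.

For $\nu>k-1$, the flow learns the target at the time the feature ODE predicts. For $\nu<k-1$ it begins by memorizing. On Gaussian inputs this memorization amplifies the relevant input weights, which grow like the others raised to the power $\sqrt{2m+1}$. We find the exact exponent $\nu_c$ above which the test loss falls together with the training loss, and we find the training time to leading order. At the original initialization scale, $z_1z_2z_3$ has $\nu_c=5\sqrt3-8$ on Gaussian inputs and $\nu_c=2$ on Boolean inputs, although its feature ODE is the same for both.

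With a full first-layer matrix, Gaussian inputs and $1<\nu<k-1$, the early dynamics recover the hidden subspace of any fixed target of pure order $k$.

## 1 Introduction

How much data does the feature ODE need?

Turnbull, Ottlik and Simon (2026) introduced deep polynomial regression (DPR), a polynomial model with a trainable linear map on its input, as a proxy for a shallow MLP. They reduced its training to gradient flow on

$$\mathcal L=\tfrac12\sum_\alpha\big(v_\alpha-\tilde c_\alpha\, b_\alpha a^\alpha\big)^2,\qquad a^\alpha=\prod_i a_i^{\alpha_i}.$$

Here the $v_\alpha$ are the Hermite coefficients of the target, the $a_i$ are input weights and the $b_\alpha$ are readouts. This is the *feature ODE*. It is exactly the population loss of the model $f(z)=\sum_\alpha\tilde c_\alpha b_\alpha a^\alpha h_\alpha(z)$, so we can also train that model on a finite sample.

The feature ODE is simple because readouts absent from the target never move. On $n$ samples, each of them sees a spurious coefficient of size $n^{-1/2}$. At order $k$, each input weight is coupled to about $d^{k-1}$ readouts. The spurious terms therefore outweigh the target when $n\ll d^{k-1}$, and one might expect learning to fail there.

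It need not fail. The spurious terms attached to coordinate $i$ have total squared size proportional to $\mathbb E[y^2z_i^2]$, where $y$ is the label. On Gaussian inputs this is larger for the coordinates that the target uses. Fitting the spurious terms thus makes the right weights grow faster. If they get far enough ahead before the sample is memorized, the true term takes over.

We solve this race for the targets $h_m(z_1)\cdots h_m(z_r)$ (Theorem 1). Table 1 shows some of the thresholds. We then show that the same mechanism finds hidden directions when the first layer is a full matrix (Theorem 2).

| Target | Inputs | $\nu_c$ for $a_i(0)=d^{-1/2}$ | $\nu_c$ for $a_i(0)=1$ |
|---|---|---|---|
| $z_1z_2z_3$ | uniform on $\{\pm1\}^d$ | $2$ | $2$ |
| $z_1z_2z_3$ | Gaussian | $5\sqrt3-8\approx0.66$ | $\sqrt3\approx1.73$ |
| $h_3(z_1)$ | Gaussian | negative | $(2+\sqrt7)/3\approx1.55$ |

**Table 1. The order-3 model learns above $d^{\nu_c}$ samples and memorizes below.** In the last column, the memorization statement is for $\nu>1$.

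Throughout, the model contains only the order $k\ge3$ of the target. This changes nothing in the feature ODE, where the other orders stay at zero. It is a real restriction on a finite sample. We make no claim about MLPs.

## 2 Related works

**Kernels with trainable input weights.** The closest sample-complexity result is by Zhu, Davis, Drusvyatskiy and Fazel (2025). Their iteratively reweighted kernel machine learns sparse functions of leap $k$ on the hypercube from $d^{k-1+\delta}$ samples. For our flow on Boolean inputs, the exponent $k-1$ is both sufficient and necessary. On Gaussian inputs the exponent is strictly smaller, and for $h_k(z_1)$ it can be arbitrarily small. Zhu et al. (2026) recover a hidden subspace from the gradient outer product of a kernel predictor, using the low-degree part of the target. Our targets have no low-degree part.

**Data reuse and transformed labels.** Spectral estimators based on transformed labels are well established (Mondelli and Montanari, 2019; Chen and Meka, 2020). The idea that reusing data lets gradient descent exploit such transformations is due to Dandi et al. (2024), Lee et al. (2024) and Arnaboldi et al. (2024). Zhang et al. (2025) learn multi-index models from $d^{1+o(1)}$ samples by layer-wise training. Their nondegeneracy condition concerns $\mathbb E[\ell'(0,y)zz^\top]$, which vanishes for the square loss and our targets. In our setting the squared labels enter through memorization, under unmodified gradient flow on the square loss. We obtain matching positive and negative results.

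**Small datasets and small initializations.** Liu et al. (2026) find that repeating a small dataset can shorten training, and attribute this to sampling biases. Theorem 1 gives an exact law of this kind, with training time proportional to $\sqrt n$. The influence of initialization scale on generalization is familiar from diagonal linear networks (Woodworth et al., 2020).

**Random matrices.** The near-diagonality of high-degree kernel matrices goes back to Ghorbani et al. (2021). We prove the version we need by the decoupling method described in Vershynin (2012).

## 3 The feature ODE on a finite training set

The coordinates of $z\in\mathbb R^d$ are i.i.d. with a fixed sub-Gaussian law of mean $0$ and variance $1$. Let $h_0,h_1,\dots$ be its orthonormal polynomials and $h_\alpha(z)=\prod_ih_{\alpha_i}(z_i)$. For Gaussian inputs these are the Hermite polynomials. If the law has finite support, we use only the multi-indices for which $h_\alpha$ exists.

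Fix $k=rm\ge3$. The target and the model are

$$f^*(z)=\prod_{i=1}^rh_m(z_i),\qquad f(z)=\tilde c\sum_{|\alpha|=k}b_\alpha a^\alpha h_\alpha(z),\qquad \tilde c=d^{-k/2}.$$

This value of $\tilde c$ corresponds to the data covariance $I/d$. We initialize $b=0$ and $a_i=a_0=d^{-\beta/2}$. The choice made by Turnbull et al. is $\beta=1$.

We draw $n=\lceil d^\nu\rceil$ samples and run gradient flow in $(a,b)$ on the training loss $\hat{\mathcal L}$, which is half the mean squared error. The test loss $\mathcal L$ starts at $1/2$. Let $T_\varepsilon$ be the first time at which $\hat{\mathcal L}=\varepsilon$.

The answer involves three quantities:

$$\omega^2=\frac{d^{k-1}}{(k-1)!\,n},\qquad s^2=\mathbb E[z_1^2h_m(z_1)^2],\qquad \tau=\frac{1}{\sqrt m\,\tilde c\,a_0^{k-1}}\int_0^\infty\frac{d\theta}{\cosh^{k-1}\theta}.$$

The first measures the sampling noise. The second equals $2m+1$ for Gaussian inputs, and equals the kurtosis when $m=1$. We assume $s\ge1$, which holds in both cases. The third is the learning time of the feature ODE, as computed by Turnbull et al. Define

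$$\nu_c=(k-1)\,\frac{k+s-(s-1)(k+1)\beta}{s(k-1)+2}\ \le\ k-1 .$$

**Theorem 1.** *Fix $\varepsilon\in(0,\frac12)$, $\beta\ge0$ and $\nu>0$ with $(k+1)\beta+\nu>1$. The following hold with probability tending to one as $d\to\infty$.*

1. *If $\nu>k-1$, then $\mathcal L(T_\varepsilon)=\varepsilon+o(1)$ and $T_\varepsilon=(1+o(1))\,\tau$.*
2. *If $\nu_c<\nu<k-1$, then $\mathcal L(T_\varepsilon)=\varepsilon+o(1)$ and $T_\varepsilon=(1+o(1))\sqrt m\,\tau/\omega$.*
3. *If $\nu<\nu_c$, then $\mathcal L(t)=\frac12+o(1)$ for all $t\le T_\varepsilon$, and $T_\varepsilon=(1+o(1))\sqrt m\,\tau/\omega$.*

In case 2 the model generalizes polynomially *sooner* than it would with infinite data. These thresholds are properties of the flow. An exhaustive search over monomials would identify the target for every $\nu>0$.

**The reduced equations.** Measure weights in units of $a_0$ and time in units of $1/(\tilde ca_0^{k-1})$, and put $c=\tilde ca_0^{k+1}$. We use the following variables:

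- $\cosh\theta$ is the common size of the irrelevant input weights, and $v$ is that of the relevant ones.
- $b$ is the target's readout.
- $w$ is the norm of the spurious readouts attached to one relevant coordinate.
- $p$ is the fraction of the labels that is not yet fitted.

For $\nu<k-1$, Appendix B shows that until the race is decided, and up to factors $1+o(1)$,

$$\dot\theta=\omega p\cosh^{k-1}\theta,\qquad \dot w=s\,v\,\dot\theta,\qquad \dot b=p\,v^k,$$

$$v^2=1+mb^2+w^2,\qquad 1-p=\underbrace{c\,b\,v^k}_{\text{learned}}+\underbrace{\tfrac{c\,\omega d}{k}\cosh^k\theta\,\sinh\theta}_{\text{memorized}}.$$

Setting $\omega=0$ returns the feature ODE.

While $b$ is negligible, $v=\cosh s\theta$. The target takes over when $(v/\cosh\theta)^{k-1}$ reaches $\omega$. Memorization finishes when $\cosh^{k+1}\theta$ reaches about $1/(c\omega d)$. Equating these two moments gives $\nu_c$.

**Example calculations.** For $h_k(z_1)$ on Gaussian inputs, $s=\sqrt{2k+1}$. At $\beta=1$ the numerator of $\nu_c$ is $s(s-k)<0$, so $d^\nu$ samples suffice for arbitrarily small $\nu>0$. At $\beta=0$ the threshold is asymptotic to $\sqrt{k/2}$ for large $k$.

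For $z_1z_2z_3$ at $\beta=1$, we get $\nu_c=(7-3s)/(1+s)$. The sample exponent varies continuously with the kurtosis $s^2$, which does not appear in the feature ODE at all.

## 4 A full first-layer matrix finds hidden directions in the same way

A diagonal first layer knows the coordinate axes. We now remove that advantage.

Let $z$ be Gaussian. Let $H(z)$ be the order-$k$ Hermite tensor, normalized so that $\langle e^{\otimes k},H(z)\rangle=h_k(e\cdot z)$ for unit vectors $e$. Consider

$$f(z)=\tilde c\,\langle B,A^{\otimes k}H(z)\rangle,\qquad A(0)=a_0I,\quad B(0)=0,$$

with $B$ a symmetric tensor. This is the order-$k$ block of DPR with monomials replaced by Hermite polynomials. For diagonal $A$ it is the model of Section 3.

Let $f^*$ be a fixed unit-norm combination of order-$k$ Hermite polynomials in $r$ unknown orthonormal directions. Let $G=\mathbb E[\nabla f^*\nabla f^{*\top}]$, and let $V$ be the range of $G$.

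**Theorem 2.** *Let $k\ge3$, $1<\nu<k-1$ and $(k+1)\beta+\nu>2$. Train $A$ and $B$ together by gradient flow on $\hat{\mathcal L}$. Fix $\theta>0$ and put $t=(\omega\tilde ca_0^{k-1})^{-1}\int_0^\theta\cosh^{1-k}$. Then, in probability,*

$$\Big\|A(t)/a_0-\cosh\!\big(\theta\sqrt{I+2G}\big)\Big\|_{\rm op}\to0,\qquad \hat{\mathcal L}(t)\to\tfrac12,\qquad\mathcal L(t)\to\tfrac12.$$

*In particular, the top $\dim V$ eigenvectors of $A^\top A$ span a subspace that converges to $V$.*

So $d^{1+\delta}$ samples reveal the whole subspace at every order $k\ge3$, before either loss has moved. The neural feature ansatz relates $A^\top A$ to the gradient outer product of the trained model (Radhakrishnan et al., 2024). Here $A^\top A$ is an explicit function of the gradient outer product of the *target*, at a time when the model is still nearly zero.

## 5 Outlook & Conclusion

For the targets studied here, the feature ODE gives the right learning time above $d^{k-1}$ samples. Below that, the length of the plateau is set by memorization, which can also supply the features needed to generalize.

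Our results stop at a fixed training loss $\varepsilon$, and they exclude the boundary cases $\nu=\nu_c$ and $\nu=k-1$. Theorem 2 covers only the plateau, and we do not prove that the full-matrix flow goes on to generalize. Models that contain several orders are the natural next case, since their lower orders can fit the noise first.

## Appendix A. Notation and concentration

We use the rescaled units of Section 3. Constants $C$ depend only on the fixed parameters. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm that average over the training set. Put

$$\rho=y-f,\qquad R_\alpha=\langle\rho,h_\alpha\rangle_n,\qquad Y_\alpha=\langle y,h_\alpha\rangle_n,\qquad F_\alpha=c\,b_\alpha a^\alpha .$$

The flow is $\dot b_\alpha=a^\alpha R_\alpha$ and $a_i\dot a_i=\sum_\alpha\alpha_ib_\alpha\dot b_\alpha$. It exists for all time, $\|\rho\|_n\le\|y\|_n$, and

$$a_i^2=1+\sum_\alpha\alpha_ib_\alpha^2. \tag{1}$$

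Let $\star$ be the multi-index of the target. Write $f=F_\star y+f'$, and let $F'=(F_\alpha)_{\alpha\ne\star}$. Then $\mathcal L=\frac12(1-F_\star)^2+\frac12\|F'\|^2$.

Let $J=\{r+1,\dots,d\}$. Put $s_i=s$ for $i\le r$ and $s_i=1$ for $i\in J$. The *level* of $\alpha$ is $\sum_{i\le r}\alpha_i$. Among the multi-indices $\alpha\neq\star$ of order $k$, define:

- $\mathcal A_\ell$, those of level $\ell$. There are $O(d^{k-\ell})$.
- $S_{i,\ell}$, those with $\alpha_i\ge1$ for which $\alpha-e_i$ has level $\ell$. There are $O(d^{k-1-\ell})$.
- $\mathcal M_i=\{\alpha\in S_{i,0}:\alpha_i=1\}$. Note that $|S_{i,0}\setminus\mathcal M_i|=O(d^{k-2})$.

For a set $S$, let $\Psi_Sx=\sum_{\alpha\in S}x_\alpha h_\alpha$, viewed as a map into $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$. Abbreviate $\Psi_\ell=\Psi_{\mathcal A_\ell}$.

We use three standard tools.

**(T1) Hypercontractivity** (Mossel, O'Donnell and Oleszkiewicz, 2010). A polynomial $P$ of bounded degree in the data satisfies $\|P\|_{L^q}\le C_q\|P\|_{L^2}$ for each fixed $q$. Hence polynomially many such variables are simultaneously at most $d^{o(1)}$ times their $L^2$ norms, with high probability. Minkowski's inequality extends this to Euclidean norms of polynomial vectors.

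**(T2) Matrix Chernoff** (Tropp, 2012). Let $Z$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, with $\|\mathbb EZ\|\le1$. Then $\mathbb P(\|Z\|\ge x)\le N(e/x)^{x/L}$ for $x\ge e$.

**(T3) Matrix Rosenthal** (Tropp, 2016). For independent centered matrices $Z_\mu$ with dimensions polynomial in $d$,

$$\mathbb E\Big\|\sum Z_\mu\Big\|\le C\log d\,\Big(\Big\|\sum\mathbb EZ_\mu Z_\mu^\top\Big\|+\Big\|\sum\mathbb EZ_\mu^\top Z_\mu\Big\|+\mathbb E\max_\mu\|Z_\mu\|^2\Big)^{1/2}.$$

**Lemma 3.** *There is a negative power $\eta\ge1/d$ of $d$ such that, with probability tending to one:*

*(a) $\|y\|_n^2=1+O(\eta)$, all input entries are $O(\sqrt{\log d})$, and $|Y_\alpha|\le d^{o(1)}n^{-1/2}$ for $\alpha\ne\star$.*

*(b) $\|\Psi_S\|^2\le C+d^{o(1)}|S|/n$ when $S$ is $\mathcal A_\ell$, $S_{i,\ell}$, $S_{i,0}\setminus\mathcal M_i$, or the set of all multi-indices of order $k$.*

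*If $\nu<k-1$, then also:*

*(c) $\Psi_0\Psi_0^*=\frac{\omega^2d}{k}(I+O(\eta))$ in operator norm, and $\|\Psi_{\mathcal M_i}\|\le C\omega\sqrt{\log d}$.*

*(d) $\sum_{\alpha\in\mathcal M_i}\alpha_jY_\alpha^2=\frac{k-1}{d}s_i^2\omega^2(1+O(\eta))$ for all $i$ and all $j\in J\setminus\{i\}$.*

*Proof.* Part (a) follows from (T1) and sub-Gaussianity.

For (b), the vector $(h_\alpha)_{\alpha\in S}$ has second moment $I$. By (T1), its squared norm is at most $d^{o(1)}|S|$ on every sample. Truncate at that level and apply (T2).

For (c), let $j\in\{k-1,k\}$. Let $\phi$ be the vector of order-$j$ features supported in $J$. Its length is $D_j=(1+O(1/d))d^j/j!$. Let $\mathsf G$ be the matrix with entries $\phi_\mu\cdot\phi_{\mu'}$, where $\mu,\mu'$ index samples.

Features with disjoint supports are independent, so $\operatorname{Var}\|\phi\|^2=O(D_j^2/d)$. By (T1), every diagonal entry of $\mathsf G$ is $D_j(1+O(d^{-1/3}))$.

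The off-diagonal part $\mathsf G^\circ$ is four times the average, over all sets $\mathcal T$ of samples, of the block $\mathsf G_{\mathcal T,\mathcal T^c}$. Given the samples in $\mathcal T^c$, this block has independent centered rows with covariance $\mathsf G_{\mathcal T^c,\mathcal T^c}$. So (T1) and (T3) give

$$\mathbb E\|\mathsf G^\circ\|\le d^{o(1)}\,\mathbb E\sqrt{n\|\mathsf G\|}\le d^{o(1)}\sqrt{n\,(2D_j+\mathbb E\|\mathsf G^\circ\|)}.$$

Since $\nu<k-1$, it follows that $\mathsf G=D_j(I+O(\eta))$ with high probability. The case $j=k$ is the first claim. The features in $\mathcal M_i$ are $z_i$ times features of order $k-1$ supported in $J$. The second claim therefore follows from the case $j=k-1$ and (a).

For (d), the $O(d^{k-3})$ terms with $\alpha_j\ge2$ are negligible by (a). The other terms sum to $n^{-2}\sum_{\mu,\mu'}g_\mu g_{\mu'}\mathsf G_{\mu\mu'}$. Here $g=yz_iz_j$, and $\mathsf G$ is now the Gram matrix of the $D$ features of order $k-2\ge1$ supported in $J\setminus\{i,j\}$. This matrix is independent of $g$.

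The terms with $\mu=\mu'$ have total mean $s_i^2D/n$ and standard deviation $O(Dn^{-3/2})$. The remaining terms have total mean zero and standard deviation $O(\sqrt D/n)$. Now apply (T1) and $D/n=(1+O(1/d))(k-1)\omega^2/d$. ∎

Appendices B and C are deterministic on this event. Suppose $\rho=py+\xi$ with $|p|\le1$ and $\|\xi\|_n\le1$. Then for the sets in (b) that omit $\star$,

$$\sum_{\alpha\in S}R_\alpha^2\le d^{o(1)}|S|/n+C\|\xi\|_n^2. \tag{2}$$

## Appendix B. The memorization stage

In this appendix $\nu<k-1$.

### B.1 Variables

Define the seminorms $\|x\|_i^2=\sum_{\alpha\ne\star}\alpha_ix_\alpha^2$, and put $w_i=\|b\|_i$. For $j\in J$, equation (1) gives $a_j=\cosh\theta_j$ with $\theta_j=\operatorname{arsinh}w_j$. Let $\theta$ be the average of the $\theta_j$, and put $u=\cosh\theta$ and $v=\max_{i\le r}a_i$. Set

$$K(t,t')=\frac{c\,\omega^2d}{k}\,u(t)^ku(t')^k,\qquad Q(t)=\int_0^tK(t,t')\,dt'.$$

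Define $p$ and $q$ by the linear Volterra equation

$$p=1-F_\star-q,\qquad q(t)=\int_0^tK(t,t')p(t')\,dt',$$

and put $\xi=\rho-py=qy-f'$. Let $\delta(t)$ and $\bar\xi(t)$ be the suprema over $[0,t]$ of $\max_{j\in J}|\theta_j-\theta|$ and of $\|\xi\|_n$.

Put $u_\circ=(c\omega d)^{-1/(k+1)}$. Since $(k+1)\beta+\nu>1$, this grows like a positive power of $d$. Moreover

$$\frac{u_\circ^{s-1}}{\omega^{1/(k-1)}}\asymp d^{\Delta/2},\qquad \Delta=(s-1)\Big(\beta+\frac{\nu-1}{k+1}\Big)-1+\frac{\nu}{k-1},$$

and $\Delta$ has the sign of $\nu-\nu_c$.

Fix a sufficiently small $\kappa>0$. Define $X$ by $X^{k-1}=\omega d^{-\kappa}$ if $\Delta<0$, and by $X^{k-1}=\omega d^{\kappa}$ if $\Delta>0$. In both cases $X\to\infty$.

The quantity $\chi=X^2/d$ satisfies $n\chi^{k-1}\le d^{2\kappa}$. So we can choose a negative power $\zeta\ge\eta$ of $d$ that exceeds both $\sqrt\chi$ and $d^{2\kappa}\chi\ge n\chi^k$ by a positive power of $d$. Put

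$$\Lambda=\sqrt{\log d}+X^{k-1}/\omega,\qquad\mathcal E=\delta^2+\Lambda\bar\xi+\zeta,\qquad p_0=\sqrt\varepsilon.$$

Let $[0,t_1]$ be the maximal interval on which

$$p\ge p_0,\qquad v\le Xu,\qquad\mathcal E\le\sqrt\zeta. \tag{3}$$

The estimates below hold on this interval. There $R_\star=p(1+O(\mathcal E))>0$. Hence $b_\star$ increases, $F_\star\ge0$, and $p,q\le1$.

### B.2 Growth of the spurious readouts

For $j\in J$ we have $\log(a_j/u)=\epsilon_j+O(\delta^2)$, where $\epsilon_j=(\theta_j-\theta)\tanh\theta$. The $\epsilon_j$ sum to zero.

Fix any $i$. On the multi-indices seen by $\|\cdot\|_i$, write $\dot b=p\,a_iu^{k-1}(x+x')$. Here $x_\alpha=Y_\alpha a^{\alpha-e_i}/u^{k-1}$ on $\mathcal M_i$, and $x$ vanishes elsewhere. By Lemma 3(c) and (2),

$$\|x'\|_i^2\le C\omega^2\bar\xi^2\log d+C\sum_{\ell=1}^{k-1}X^{2\ell}\Big(d^{o(1)}\frac{d^{k-1-\ell}}{n}+\bar\xi^2\Big)\le C\omega^2(\Lambda\bar\xi+\zeta)^2 .$$

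The set $S_{i,0}\setminus\mathcal M_i$ is absorbed in the term $\ell=1$.

Summing Lemma 3(d) over $j$ gives $\sum_{\mathcal M_i}Y_\alpha^2=s_i^2\omega^2(1+O(\eta))$. The same lemma makes the first-order terms in $\epsilon_j$ cancel:

$$\|x\|_i^2=\sum_{\alpha\in\mathcal M_i}Y_\alpha^2\Big(1+2\sum_{j\in J\setminus\{i\}}\alpha_j\epsilon_j+O(\delta^2)\Big)=s_i^2\omega^2\big(1+O(\delta^2+\eta)\big).$$

At all times up to $t$, the vector $\dot b$ is within angle $O(\delta(t)+\mathcal E(t))$ of the fixed vector $Y|_{\mathcal M_i}$, in the geometry of $\|\cdot\|_i$. So is its integral $b(t)$. The cosine of the angle between $b$ and $\dot b$ is therefore $1-O(\mathcal E)$. This gives

$$\dot w_i=s_i\,a_i\,\omega p\,u^{k-1}(1+O(\mathcal E)). \tag{4}$$

For $j\in J$ we have $\dot\theta_j=\dot w_j/a_j$. Hence

$$\dot\theta=\omega p\,u^{k-1}(1+O(\mathcal E)),\qquad\delta\le C\int_0^\theta\mathcal E\,d\theta'. \tag{5}$$

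Changing variables in the definition of $q$ gives

$$q=\frac{1+o(1)}{k}\,u_\circ^{-(k+1)}\cosh^k\theta\,\sinh\theta,\qquad q\le Q\le q/p_0. \tag{6}$$

Since $q\le1$, we conclude that $u\le Cu_\circ$, $\theta\le C\log d$ and $t_1<\infty$. Equation (6) also gives $\int_0^\theta Q\,d\theta'\le CQ$. Finally,

$$F_\star\le cv^{k+1}\le CX^{k+1}/(\omega d)\le Cd^\kappa\chi=o(1). \tag{7}$$

### B.3 Growth of the relevant weights

For $i\le r$, put $\varphi_i=\log(a_i+w_i)$. By (1), (4) and (5),

$$a_i=\cosh\varphi_i+\tfrac m2b_\star^2e^{-\varphi_i},\qquad \frac{d\varphi_i}{d\theta}=s+O(\mathcal E)+\frac{m\,b_\star}{a_i(a_i+w_i)}\frac{db_\star}{d\theta}.$$

The last term is nonnegative, and it is smaller for the index with the larger $\varphi_i$. Since $\mathcal E\theta=o(1)$, the $\varphi_i$ differ by $o(1)$ and are at least $s\theta-o(1)$. Thus

$$a_i=(1+o(1))\,v,\qquad v\ge(1-o(1))\cosh s\theta,\qquad\dot b_\star=(1+o(1))\,p\,v^k. \tag{8}$$

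As long as $(v/u)^{k-1}\le\omega d^{-\kappa}$, equations (5) and (8) give $db_\star/d\theta\le2d^{-\kappa}v$. Then $b_\star=o(v)$, and the last term in $d\varphi_i/d\theta$ is $O(d^{-\kappa})$. So on this initial interval

$$v=(1+o(1))\cosh s\theta\asymp u^s. \tag{9}$$

We now separate the two cases.

- **If $\Delta<0$,** then (9) holds throughout. It gives $v/u\le Cu_\circ^{s-1}<X/2$, provided $\kappa<|\Delta|/4$. Also $\Lambda Q\le C\sqrt{\log d}$.
- **If $\Delta>0$,** then $s>1$, and (8) gives $u^{s-1}\le CX$. Hence $Q\le C(u/u_\circ)^{k+1}\le Cd^{-\kappa_1}$ for some $\kappa_1>0$ that does not depend on the small constant $\kappa$. Taking $\kappa<\kappa_1/2$ gives $\Lambda Q\le1$. Also $p=1-o(1)$.

### B.4 The residual

The part of $f'$ at level $\ell$ is

$$f_\ell(t)=c\int_0^t\Psi_\ell\operatorname{diag}\!\big(a(t)^\alpha a(t')^\alpha\big)\Psi_\ell^*\rho(t')\,dt'. \tag{10}$$

For $\ell\ge1$, Lemma 3(b) gives

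$$\|f_\ell\|_n\le C\frac n{d^k}\|\Psi_\ell\|^2X^{2\ell}Q\le d^{o(1)}(n\chi^k+\chi)\,Q\le\zeta Q .$$

The coefficients $F_\alpha$ at level $\ell$ obey the same bound with one factor $\|\Psi_\ell\|$ removed. That bound is $o(1)$ for $\ell=0$ as well. Together with (7), this shows that $\mathcal L=\frac12+o(1)$ on $[0,t_1]$.

For $\ell=0$, Lemma 3(c) gives $f_0=\int_0^tK(t,t')(I+O(\delta+\eta))\rho(t')\,dt'$. Substituting $\rho=py+\xi$ cancels the term $qy$ in $\xi$, and leaves

$$\|\xi(t)\|_n\le\int_0^tK(t,t')\|\xi(t')\|_n\,dt'+CQ(t)(\delta(t)+\zeta).$$

The kernel $K$ increases in $t$, and $Q\le1/p_0$. Gronwall's inequality therefore gives $\bar\xi\le CQ(\delta+\zeta)$.

Insert this into (5), and use $\delta^2\le\zeta^{1/4}\delta$. A second application of Gronwall's inequality gives

$$\delta+\zeta\le C\zeta(1+\theta)\exp\big(C\zeta^{1/4}\theta+C\Lambda Q\big)\le d^{o(1)}\zeta,$$

because $\Lambda Q\le C\sqrt{\log d}$ in both cases. Thus $\mathcal E\le d^{o(1)}\zeta$, and the third condition in (3) does not end the interval.

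### B.5 Proof of Theorem 1, case 3

If $\Delta<0$, the second condition in (3) does not end the interval either. So $p(t_1)=p_0$. Since $\hat{\mathcal L}=\frac12p^2+o(1)$, we have $T_\varepsilon<t_1$. The test loss is $\frac12+o(1)$ up to that time.

By (6) and (7), $\theta(T_\varepsilon)\to\infty$, and $p=1-o(1)$ while $\theta$ is bounded. Also $p\ge p_0$ throughout. So (5) gives

$$T_\varepsilon=(1+o(1))\,\omega^{-1}\int_0^\infty\cosh^{1-k}\theta\,d\theta. \tag{11}$$

In the original units this is $(1+o(1))\sqrt m\,\tau/\omega$. ∎

If $\Delta>0$, the interval instead ends with $v=Xu$, and both losses are still $\frac12+o(1)$. By (9), $\theta(t_1)\to\infty$. Hence (11) holds with $t_1$ in place of $T_\varepsilon$.

## Appendix C. The target takes over

We prove cases 1 and 2 of Theorem 1 together. In case 2, take $t_1$ from Appendix B. In case 1, take $t_1=0$.

Let $u_1=u(t_1)$, $v_1=v(t_1)$ and $\bar u(t)=u(\min(t,t_1))$. For some $\kappa,\kappa_1>0$,

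$$\omega u_1^{k-1}\le d^{-\kappa}v_1^{k-1},\qquad cv_1^{k+1}=o(1),\qquad \frac{c\,d^ku_1^k}{n}\Big(\int_0^{t_1}u^k\,dt+u_1^kv_1^{1-k}\Big)\le Cd^{-\kappa_1}. \tag{12}$$

In case 2 these follow from $v_1=Xu_1$, from (7), and from $Q\le C(u/u_\circ)^{k+1}\le Cd^{-\kappa_1}$. In case 1 they follow from $u_1=v_1=1$, $\nu>k-1$ and $cd^k/n\le d^{k/2-\nu}$.

Redefine $p=1-F_\star$, so that $\rho=py-f'$. On $[0,t_1]$ we have $\|f'\|_n=o(1)$. Continue past $t_1$ for as long as

$$p\ge p_0,\qquad\|f'\|_n\le p_0/4,\qquad v\ge v_1/2,\qquad a_i\ge v/2\ \ (i\le r),\qquad a_j\le2u_1\ \ (j\in J). \tag{13}$$

**A priori bounds.** Under (8) and (13), $\dot b_\star\asymp v^k$ from time $0$ onward. After $t_1$ we have $v\ge\max(v_1/2,b_\star)$, so

$$t-t_1\le Cv_1^{1-k}. \tag{14}$$

For $t\ge t_1$, apply (2) to the sets $S_{i,\ell}$ and use (12). For every $i$,

$$\frac{|\dot w_i|^2}{a_i^2}\le C\sum_{\ell=0}^{k-1}v^{2\ell}u_1^{2(k-1-\ell)}\Big(d^{o(1)}\frac{d^{k-1-\ell}}n+\|f'\|_n^2\Big)\le Cv^{2k-2}\Big(d^{o(1)}(n^{-1}+d^{-2\kappa})+\|f'\|_n^2\Big). \tag{15}$$

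In particular $|\dot w_i|\le C\dot b_\star$ for $i\le r$, so $v\le C(v_1+b_\star)$. Since $cb_\star^{k+1}\le F_\star\le1$, we get $v\le\bar v:=Cc^{-1/(k+1)}$ at all times considered.

**The spurious part stays small.** Put $P(t')=\bar v\,v(t')$ and $U(t')=u_1\bar u(t')$, so that $U\le CP$. For $\alpha$ of level $\ell$ and $t'\le t$, we have $a(t)^\alpha a(t')^\alpha\le CP^\ell U^{k-\ell}$. By (12) and (14),

$$c\int_0^tP^k\le Cc\,\bar v^kb_\star\le C,\qquad \frac{c\,d^k}{n}\int_0^tU^k\le Cd^{-\kappa_1}.$$

Let $g_\ell=d^{o(1)}d^{k-\ell}/n$. For any $\lambda\in(0,1]$, Lemma 3(b) and (2) give

$$(1+\|\Psi_\ell\|)\,\|\Psi_\ell^*\rho\|\le C\big(\sqrt{g_\ell}+g_\ell+\|f'\|_n\big)\le C\big(\lambda+g_\ell/\lambda+\|f'\|_n\big).$$

Also $\sum_\ell P^\ell U^{k-\ell}g_\ell\le d^{o(1)}(P^k+d^kU^k)/n$. Formula (10) and its counterpart for $F'$ now give

$$\|f'(t)\|_n+\|F'(t)\|\le C\lambda+\frac{d^{o(1)}}{\lambda}\big(n^{-1}+d^{-\kappa_1}\big)+Cc\int_0^tP^k\|f'\|_n\,dt'.$$

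Take $\lambda=d^{-\min(\nu,\kappa_1)/2}$. By Gronwall's inequality, $\|f'\|_n$ and $\|F'\|$ are bounded by a negative power of $d$.

**Conclusion.** Equation (15) now gives, for some $\kappa_2>0$,

$$|\dot w_i|\le d^{-\kappa_2}\,\dot b_\star\quad(i\le r),\qquad|\dot\theta_j|\le d^{-\kappa_2}\,\dot b_\star/\sqrt{1+b_\star^2}\quad(j\in J).$$

Since $b_\star$ is polynomially bounded, integrating yields

$$a_j=(1+o(1))\,u_1,\qquad a_i^2=(1+o(1))\big(v_1^2+mb_\star^2-mb_\star(t_1)^2\big).$$

So only the first condition in (13) can end the interval. By (14), it does so in finite time.

On this interval both losses equal $\frac12p^2+o(1)$. Hence $T_\varepsilon$ lies in it, and $\mathcal L(T_\varepsilon)=\varepsilon+o(1)$.

In case 2, equations (12) and (14) give $T_\varepsilon-t_1\le Cd^{-\kappa}/\omega$. So (11) holds.

In case 1, $\dot b_\star=(1+o(1))\,p\,(1+mb_\star^2)^{k/2}$. Here $p=1-o(1)$ while $b_\star$ is bounded, and $b_\star(T_\varepsilon)\to\infty$. Therefore $T_\varepsilon=(1+o(1))\int_0^\infty(1+mb^2)^{-k/2}\,db$. In the original units this is $(1+o(1))\tau$. ∎

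## Appendix D. Proof of Theorem 2

We use the same rescaled units. For a tensor $W$, let $W_{(1)}$ be its $d\times d^{k-1}$ flattening. Matrix norms are operator norms unless marked otherwise. Put

$$Y=\frac1n\sum_\mu y_\mu H(z_\mu),\qquad S_0=\frac{\sqrt k}{\omega}\,Y_{(1)},\qquad\Sigma=I+2G,$$

and let $\Pi$ be the orthogonal projection onto $V$.

**Lemma 4.** *In probability, $\|S_0S_0^\top-\Sigma\|\to0$ and $\|S_0(\Pi\otimes I^{\otimes(k-2)})\|\to0$.*

*Proof.* Let $Z=\sqrt k\,yH(z)_{(1)}$. Its mean is bounded and $\omega\to\infty$, so we may replace $Z$ by $Z^\circ=Z-\mathbb EZ$ in $S_0$.

By (T1), $\mathbb E[y^2\langle W,H\rangle^2]\le C\|W\|_F^2$ for every tensor $W$. For a fixed matrix $M$, the two variance matrices of $Z^\circ M$ therefore have norms at most $C\|M\|_F^2$ and $Cd\|M\|^2$. Also $\mathbb E\|Z^\circ M\|_F^2\le Cd\|M\|_F^2$. Since $n\ge d$, (T3) gives, for every set $\mathcal T$ of samples,

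$$\mathbb E\Big\|\sum_{\mu\in\mathcal T}Z^\circ_\mu M\Big\|\le d^{o(1)}\sqrt n\,\big(\|M\|_F+\sqrt d\,\|M\|\big). \tag{16}$$

Taking $M=\Pi\otimes I^{\otimes(k-2)}$ proves the second claim, because $k\ge3$ and $n\omega\asymp\sqrt{nd^{k-1}}$.

For the first claim, decouple the off-diagonal sum as in Lemma 3(c). Apply (16) conditionally with $M=\sum_{\mu\notin\mathcal T}Z_\mu^{\circ\top}$, which has rank at most $d$. Bound $\mathbb E\|M\|$ by applying (16) to the identity matrix. The result is

$$\mathbb E\Big\|\sum_{\mu\ne\mu'}Z_\mu^\circ Z_{\mu'}^{\circ\top}\Big\|\le d^{o(1)}nd^{k/2}=o(n^2\omega^2).$$

For the diagonal sum, (T1) gives $\|\mathbb E(Z^\circ Z^{\circ\top})^2\|\le Cd^{2k-1}$ and $\mathbb E\max_\mu\|Z_\mu^\circ\|^4\le d^{2k+o(1)}$. By (T3), that sum deviates from its mean by at most $d^{o(1)}\sqrt{d/n}\;n^2\omega^2$ in expectation.

It remains to compute the mean. Given a unit vector $e$, choose coordinates with $e_1=e$ and $V\subset\operatorname{span}(e_1,\dots,e_{r+1})$. Then $e^\top ZZ^\top e=y^2\sum_\alpha\alpha_1h_\alpha^2$. All but $O(d^{k-2})$ of the nonzero terms have expectation $\mathbb E[y^2z_1^2]$, and the rest have bounded expectation. Hence

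$$\mathbb EZZ^\top=\frac{d^{k-1}}{(k-1)!}\Big(\mathbb E[y^2zz^\top]+O(1/d)\Big).$$

Gaussian integration by parts gives $\mathbb E[y^2zz^\top]=I+2G+2\,\mathbb E[f^*\nabla^2f^*]$. The last term vanishes because $f^*$ has pure order $k$. ∎

Now let $R=\frac1n\sum_\mu\rho_\mu H(z_\mu)$ and $\mathsf B=\sqrt k\,B_{(1)}$. Use the deterministic clock $\dot\theta=\omega u^{k-1}$, where $u=\cosh\theta$. The flow becomes

$$\frac{d\mathsf B}{d\theta}=AS,\qquad\frac{dA}{d\theta}=\mathsf BS^\top,\qquad S=\frac{\sqrt k}{\omega}\,R_{(1)}\,(A^\top/u)^{\otimes(k-1)}.$$

Compare it with

$$\bar A=\cosh(\theta\sqrt\Sigma),\qquad\bar{\mathsf B}=\Sigma^{-1/2}\sinh(\theta\sqrt\Sigma)\,S_0.$$

By Lemma 4, this pair solves the same equations with $S_0$ in place of $S$, up to an error $o(1)$. Work on a bounded range of $\theta$, for as long as $\|A-\bar A\|+\|\mathsf B-\bar{\mathsf B}\|\le1$.

The model's coefficient tensor $F=c(A^\top)^{\otimes k}B$ then satisfies $\|F\|_F\le Cc\sqrt d$. By Lemma 3(b),

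$$\|R-Y\|_F/\omega\le d^{o(1)}c\,\omega d^{3/2}=d^{\,o(1)-((k+1)\beta+\nu-2)/2}\to0 .$$

Likewise $\|f\|_n\le d^{o(1)}c\,\omega d\to0$. So both losses are $\frac12+o(1)$.

Finally, $\bar A/u-I$ is a bounded matrix supported on $V$. Every term of $(\bar A/u)^{\otimes(k-1)}-I$ therefore contains $\Pi$ in some slot. Since $Y$ is symmetric, Lemma 4 shows that $S_0$ times such a term is $o(1)$. Hence

$$\|S-S_0\|\le C\|A-\bar A\|+o(1).$$

Gronwall's inequality gives $\|A-\bar A\|+\|\mathsf B-\bar{\mathsf B}\|\to0$.

The matrix $\bar A^2$ equals $u^2I$ on $V^\perp$. On $V$, its eigenvalues exceed $u^2$ by a fixed amount. The Davis–Kahan theorem gives the statement about eigenvectors. ∎
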